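\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eLP}{\epsilon_{\mathrm{LP}}}

\title{Short Proofs of the Regret Bounds for Quantum Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Yang, Huang, Li and Ye gave a problem-independent and a problem-dependent regret bound for bandits with knapsacks under quantum oracle access. We prove both bounds using only quantum mean estimation, Hoeffding's inequalities and linear programming duality. The main simplification is in the problem-dependent case. We show that the gap $\delta$ alone keeps the optimal basis feasible on a box of budgets of width $b\delta/2$, where $b$ is the budget per round. The estimates that identify the basis are therefore accurate enough to steer the budgets for the rest of the horizon, with no further learning and no further linear programs. With $m$ arms, $d$ resources and horizon $T$, the simplified algorithm has regret $\tO(m\sqrt d\log T/(b^2\delta))$. This is the first term of the earlier bound, and its second term disappears.
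\end{abstract}

\section{Introduction}

In the bandits with knapsacks (BwK) problem of Badanidiyuru, Kleinberg and Slivkins \cite{BKS}, each pull of an arm earns a reward and consumes resources, and play ends when a budget runs out. That paper settled the worst-case regret up to logarithmic factors. For non-degenerate instances, logarithmic regret was obtained by Flajolet and Jaillet \cite{FJ}, by Li, Sun and Ye \cite{LSY}, and by Kumar and Kleinberg \cite{KK}.

Quantum access to the arms lets a learner estimate a mean to accuracy $\epsilon$ with about $1/\epsilon$ queries. Wan et al.\ \cite{Wan} used this for bandits without resources, where the minimax regret is now known \cite{LLL}. Su, Yang, Huang, Li and Ye \cite{Su} treated BwK in two main theorems, which are quantum counterparts of the results of \cite{BKS} and \cite{LSY}. A recent report \cite[Section 10.30.27]{Senge} claims polylogarithmic regret when a coherent query is charged its expected consumption. We do not assume that convention.

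The proofs in \cite{Su} rely on the classical analyses. The problem-independent one combines the regret bound for multiplicative weights with a confidence-sum lemma from \cite{BKS}. The problem-dependent algorithm first identifies the optimal basis, and then re-solves a linear program (LP) in every round while it goes on learning. The analysis of this second phase has three stages. It bounds how often each arm is sampled, follows the solver's error through a stopped process, and refers to the appendices of \cite{LSY} for the first stage and for non-binding resources.

\paragraph{Main results}
We give short and complete proofs of both bounds, in the slightly stronger forms shown in Table~\ref{tab:regret}. The notation is defined in Section~\ref{sec:prelim}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{Source} & \textbf{Regret}\\
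\midrule
Problem-independent & \cite[Theorem 1]{Su} & $\cO\big(\OPT\sqrt{m\log(dT)/B}+m\log(dT)\log T\big)$\\
 & Theorem~\ref{thm:indep} & $\cO\big(\OPT\sqrt{m\log(dT)/B}+m\log^2 T\big)$\\
\midrule
Problem-dependent & \cite[Theorem 3]{Su} & $\tO\Big(\big(2+\frac1b\big)\frac{m\sqrt d}{b\delta}\log T+\frac{d^4}{b^2\min\{\chi^2,\delta^2\}\min\{1,\sigma^2\}}\Big)$\\
 & Theorem~\ref{thm:dep} & $\tO\Big(\frac{m\sqrt d}{b^2\delta}\log T\Big)$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for quantum BwK. Here $\tO(f)$ means $\cO(f\,\mathrm{polylog} f)$.}
\label{tab:regret}
\end{table}

Theorem~\ref{thm:indep} is proved for the algorithm of \cite{Su}, with a mean-dependent confidence bound for consumption. Theorem~\ref{thm:dep} is proved for a modified algorithm, whose second phase is different and simpler. It has the same oracles, the same assumption and the same inexact LP solver, and it stays within the running time of the original. Unlike the original, it is not given $\delta$, $\sigma$ or $\chi$. Some change to the second phase is necessary if the solver may return any approximate solution; see the remark after Theorem~\ref{thm:dep}.

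\paragraph{Techniques}
For Theorem~\ref{thm:indep} the mechanism is that of \cite{BKS,Su}, with the doubling batches of \cite{Wan}, and we only shorten the argument. We bound the total weight directly, as Garg and K\"onemann \cite{GK} do for packing LPs. We also place the confidence interval around the square root of the mean, which reduces the confidence sum to one line.

For Theorem~\ref{thm:dep}, we identify the basis by the test of \cite{LSY}, run on quantum estimates as in \cite{Su}. We then push each binding resource toward a fixed schedule according to the sign of its deviation. This rule is taken from Kumar and Kleinberg \cite{KK}, who build on \cite{FJ}. In their analysis the available drift depends on $\sigma$. Their learner therefore has an extra exploration phase, and $\sigma$ enters the coefficient of $\log T$.

The ingredient we add is Lemma~\ref{lem:box}, by which a drift of order $b\delta$ is always available. This is also the accuracy to which the first phase has estimated the means, so the estimates can be frozen. Each resource then performs a one-dimensional walk with drift, and one exponential moment bounds its deviation.

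\section{Preliminaries}\label{sec:prelim}

\subsection{Model and setup}
We use the model of \cite{Su}. There are $m$ arms, $d$ resources, a horizon $T\ge2$ and a common budget $B\in(0,T]$. Put $b=B/T$. A pull of arm $i$ has mean reward $r_i\in[0,1]$ and consumes an independent random vector in $[0,1]^d$ with mean $C_{\cdot,i}$. Resource $1$ is time, of which every pull consumes exactly $b$.

Play ends when the algorithm halts or a pull overdraws a budget, and that pull is not counted. If $i_1,\dots,i_\tau$ are the counted pulls, then $\tau\le T$ and $\REW=\E\sum_{t\le\tau}r_{i_t}$. Let
\[
P=\{x\in\mathbb{R}^m: x\ge0,\ Cx\le b\one\},\qquad V=\max_{x\in P}r^\top x,\qquad \OPT=TV.
\]
The time constraint gives $\|x\|_1\le1$ on $P$, so $V\le1$. By \emph{regret} we mean $\OPT-\REW$. This bounds the regret against the best policy \cite[Lemma 3.1]{BKS}.

\subsection{The primal-dual structure and the gap}\label{sec:gap}
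Let $x^*$ be an optimal point of $P$ and $\cI^*$ its support. Let $\cJ^*$ and $\cJ'$ be the resources that are binding and non-binding at $x^*$. The problem-dependent bound uses the following assumption of \cite{LSY,Su}, and so does the rest of this subsection.

\begin{assumption}\label{ass}
The optimal point $x^*$ is unique, and $|\cI^*|=|\cJ^*|$.
\end{assumption}

Let $y\ge0$ be an optimal dual solution. Strong duality and complementary slackness give
\begin{equation}\label{eq:dual}
b\|y\|_1=V,\qquad y_j=0\quad(j\in\cJ'),\qquad r_i=y^\top C_{\cdot,i}\quad(i\in\cI^*).
\end{equation}
Put $A=C_{\cJ^*,\cI^*}$. The parameters $\sigma=\sigma_{\min}(A)$ and $\chi=\min_{i\in\cI^*}x_i^*$ are needed only for comparison with earlier work.

An \emph{index} $\ell$ is either an arm or a resource. Its slack is $z_i(x)=x_i$ for an arm and $z_j(x)=b-C_{j,\cdot}x$ for a resource, so $P$ is the set where all slacks are nonnegative. Call $\ell$ \emph{basic} if $z_\ell(x^*)>0$. There are exactly $|\cI^*|+|\cJ'|=d$ basic indices. Define
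\begin{equation}\label{eq:gap}
V_\ell=\max_{x\in P}\big(r^\top x-z_\ell(x)\big),\qquad
\Delta_\ell=V-V_\ell=\min_{x\in P}\big((V-r^\top x)+z_\ell(x)\big),\qquad
\delta=\min_{\ell\text{ basic}}\Delta_\ell .
\end{equation}
Both summands in $\Delta_\ell$ are nonnegative, and the first vanishes only at $x^*$. Hence $\Delta_\ell>0$ exactly when $\ell$ is basic, and $\Delta_\ell\le z_\ell(x^*)\le1$.

This $\delta$ is the gap of \cite{LSY,Su}. For an arm $i$, the coefficient $r_i-1$ is nonpositive, so $V_i$ is attained with $x_i=0$. Thus $TV_i$ is their $\mathrm{OPT}_i$, the LP value without arm $i$. For a resource $j$, duality gives $TV_j=\min\{B\|u\|_1-B: u\ge0,\ C^\top u\ge r+C_{j,\cdot}^\top\}$, which is their $\mathrm{OPT}_j$.

\subsection{Oracles and estimators}
A quantum oracle for a random variable $X$ is a unitary with $|0\rangle\mapsto\sum_\omega\sqrt{\Pr(\omega)}\,|\omega\rangle|X(\omega)\rangle$. Each arm has one oracle for its reward and one for its consumption. A pull allows one query to each of them or to its inverse. In a \emph{measured} pull, the consumption oracle is measured at once and shows the amount consumed. About any other pull we use only that it consumes at most one unit of each resource.

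\begin{lemma}[Quantum mean estimation]\label{lem:qmc}
Let $0<\epsilon\le1$ and $0<p\le1/2$. With probability at least $1-p$, the mean of $X$ can be estimated to within $\epsilon$ in every coordinate using
\begin{itemize}
\item[(a)] at most $\kappa\epsilon^{-1}\ln(1/p)$ queries if $X\in[0,1]$, where $\kappa$ is an absolute constant \cite{Mon};
\item[(b)] $\tO(\sqrt d\,\epsilon^{-1}\log(d/p))$ queries if $X\in[0,1]^d$ \cite[Theorem 3.3]{CHJ}.
\end{itemize}
\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoef}
\leavevmode
\begin{itemize}
\item[(a)] If $X$ lies in an interval of length $1$, then $\E e^{\lambda X}\le\exp(\lambda\E X+\lambda^2/8)$.
\item[(b)] If $\hat c$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $c$, then for every $K>0$,
\[
\Pr\big(|\sqrt{\hat c}-\sqrt c\,|>\sqrt{K/n}\big)\le2e^{-K}.
\]
\end{itemize}
\end{lemma}

Part (b) follows from Hoeffding's bound $e^{-n\,\mathrm{KL}(a\|c)}$ for the tail beyond $a$ and the Hellinger bound $\mathrm{KL}(a\|c)\ge(\sqrt a-\sqrt c)^2$. This square-root form goes back to Okamoto \cite{Oka}.

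\section{Problem-Independent Quantum BwK}

Put $K=4\ln(dT)$, $q=\lceil2\kappa\ln T\rceil$ and $\eta=\sqrt{\ln(\max\{d,2\})/B}$. The pulls of each arm $i$ are divided into batches $h=0,1,2,\dots$ of $q2^h$ pulls. The reward queries of batch $h$ run Lemma~\ref{lem:qmc}(a) with $\epsilon=2^{-h}$ and $p=T^{-2}$. When the batch ends with the estimate $\hat r_i$, we set $r_i^U=\min\{1,\hat r_i+2^{-h}\}$.

Consumption is measured at every pull. After $n$ pulls of arm $i$ with average consumption $\hat C_{\cdot,i}$, we set
\begin{equation}\label{eq:lcb}
C^L_{1,i}=b,\qquad C^L_{j,i}=\Big(\max\Big\{0,\ \hat C_{j,i}^{1/2}-\sqrt{K/n}\Big\}\Big)^2\quad(j\ge2).
\end{equation}
This replaces the radius $\sqrt{3\log T/n}$ printed in \cite{Su}. The lemma of \cite{BKS} invoked there also concerns a radius that shrinks with the mean.

\begin{algorithm}[ht]
\caption{Problem-independent algorithm, following \cite{BKS,Su}}\label{alg:indep}
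\tcp{Phase I}
Play batch $0$ of every arm, and set $w\leftarrow\one\in\mathbb{R}^d$\;
\tcp{Phase II}
\While{play has not ended}{
Pull an arm $i$ that maximizes $r_i^U/(w^\top C^L_{\cdot,i})$\;
Set $w_j\leftarrow w_j(1+\eta)^{C^L_{j,i}}$ for all $j$, and then update the bounds of arm $i$\;
}
\end{algorithm}

\begin{theorem}[Problem-independent bound]\label{thm:indep}
Algorithm~\ref{alg:indep} satisfies
\[
\OPT-\REW=\cO\Big(\OPT\sqrt{\frac{m\log(dT)}{B}}+m\log^2T\Big).
\]
\end{theorem}

Appendix~\ref{app:indep} contains the proof.

\section{Problem-Dependent Quantum BwK}

\subsection{Algorithm}
Phase I of Algorithm~\ref{alg:dep} halves a trial gap $g$ until $d$ indices are certified as basic. It needs only approximate LP \emph{values}. Any solver that provides them will do, including the quantum solver of \cite{Bou,Gao} used in \cite{Su}. By taking medians, we make each solver call fail with probability at most $T^{-2}/(m+d+1)$.

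Phase II sets aside one unit of every resource for each pull of Phase I, and a further reserve $R$. It spends the rest of each binding resource at a rate $\beta$ per step. A step may pull no arm. Such a step is internal to the algorithm and uses no round, so time can be treated like any other resource.

\begin{algorithm}[ht]
\caption{Problem-dependent algorithm}\label{alg:dep}
\tcp{Phase I: identify the basis}
\For{$g=1,\frac12,\frac14,\dots$}{
Set $\epsilon\leftarrow bg/16$\;
Estimate each $r_i$ and $C_{\cdot,i}$ to within $\epsilon$ by Lemma~\ref{lem:qmc}, with $p=T^{-2}$\;
Clip the estimates $\hat r,\hat C$ to $[0,1]$, and set the time row of $\hat C$ to $b$\;
With $(\hat r,\hat C)$ in place of $(r,C)$, compute $V$ and all $V_\ell$ to within $g/4$, obtaining $\hat V$ and $\hat V_\ell$\;
Call $\ell$ accepted if $\hat V-\hat V_\ell\ge2g$, and leave the loop if exactly $d$ indices are accepted\;
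}
Let $\cI$ be the accepted arms, $\cJ$ the resources not accepted, and $n_0$ the number of pulls so far\;
\tcp{Phase II: steer the budgets}
Set $\hat A\leftarrow\hat C_{\cJ,\cI}$, \ $\beta\leftarrow b-4\epsilon$, \ $R\leftarrow\epsilon^{-1}\ln(2dT^2)$, \ $N\leftarrow\lfloor(B-n_0-R)/\beta\rfloor$, \ $D\leftarrow0\in\mathbb{R}^d$\;
\For{$t=1,\dots,N$}{
For $j\in\cJ$, set $s_j\leftarrow1$ if $D_j\ge0$ and $s_j\leftarrow-1$ otherwise\;
Set $x\leftarrow\hat A^{-1}(\beta\one-2\epsilon s)$, and halt if $x$ is undefined or is not a sub-probability vector\;
Make a measured pull of arm $i\in\cI$ with probability $x_i$, and no pull with probability $1-\|x\|_1$\;
Set $D\leftarrow D+c-\beta\one$, where $c$ is the consumption in this step\;
}
\end{algorithm}

\subsection{Time complexity}
The algorithm of \cite{Su} has a parameter $\eLP\le\delta/4$. It solves $\cO(m+d)$ LPs per stage of Phase I and one LP per round of Phase II, and each is charged $\tO(\sqrt{m+d}/\eLP^{2.5})$ time.

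Unless a subroutine fails, our Phase I runs only stages with $g>\delta/6$ (Appendix~\ref{app:one}). It therefore makes $\cO((m+d)\log(2/\delta))$ solver calls of the same kind, each with tolerance at least $\delta/24\ge\eLP/6$. Our Phase II makes none. It inverts one $k\times k$ matrix, where $k=|\cI^*|$, and performs $\cO(T)$ steps of $\cO(k^2+d)$ operations. Since $k\delta\le\|x^*\|_1\le1$, we have $k^2\le\eLP^{-2}$ and $k^3\le m\eLP^{-2}$. So, up to logarithmic factors, the running time is at most that of \cite{Su}.

\subsection{Regret analysis}

\paragraph{Phase I}
Let $\bar n$ be the total number of pulls allotted to the stages with $g>\delta/6$. Lemma~\ref{lem:qmc} gives
\[
\bar n=\tO\big(m\sqrt d\log T/(b\delta)\big).
\]
Say that Phase I \emph{succeeds} if it ends with $\cI=\cI^*$, $\cJ=\cJ^*$ and $\delta/6<g\le\delta$, and with every entry of $\hat C$ within $\epsilon$ of its true value. In that case $n_0\le\bar n$.

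\begin{proposition}\label{prop:one}
If $\bar n\le B$, then Phase I succeeds with probability at least $1-2/T$.
\end{proposition}

\paragraph{Phase II}
The next lemma says that the optimal arms can produce any consumption of the binding resources slightly below $b\one$, while leaving slack in the others. Vectors indexed by $\cI^*$ are extended by zeros.

\begin{lemma}[The gap controls the basis]\label{lem:box}
Let $0<g\le\delta$ and $Q=[b-bg/2,\,b]^{\cJ^*}$. Then $A$ is invertible, and:
\begin{itemize}
\item[(a)] for every $u\in Q$, the point $x=A^{-1}u$ lies in $P$, and $C_{j,\cdot}x\le b-g/2$ for all $j\in\cJ'$;
\item[(b)] $\|Ah\|_\infty\ge\frac{bg}4\|h\|_1$ for every $h\in\mathbb{R}^{\cI^*}$.
\end{itemize}
\end{lemma}

In particular $\sigma\ge b\delta/4$, and \eqref{eq:gap} already gives $\chi\ge\delta$. This is why neither parameter appears below.

\begin{proposition}\label{prop:two}
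Conditioned on any successful outcome of Phase I, the expected reward of Phase II is at least $\OPT-(n_0+2R+1)/b-3$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:dep}.

\paragraph{The total regret}
The two propositions now give the second main result.

\begin{theorem}[Problem-dependent bound]\label{thm:dep}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:dep} satisfies
\[
\OPT-\REW=\tO\Big(\frac{m\sqrt d}{b^2\delta}\log T\Big).
\]
\end{theorem}

\begin{proof}
If $\bar n>B$, the regret is at most $T<\bar n/b$. Otherwise a failure of Phase I contributes at most $T\cdot2/T=2$. On success, the regret is at most $(\bar n+2R+1)/b+3$, where $R\le96\ln(2dT^2)/(b\delta)$.
\end{proof}

\begin{remark}[Why Phase II must change]
This remark is not used in the proofs. In round $t$, Algorithm 2 of \cite{Su} samples an arm from a normalized solution of the LP for the remaining budgets. That solution may be suboptimal and infeasible by $\eLP(T-t)/\log^2T$. This specification is too weak when time is not binding, even if Phase I is correct.

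Take $b=1/4$ and two arms of reward $1$, with deterministic consumptions $(b,1,0)$ and $(b,0,1)$. Assumption~\ref{ass} holds, $\delta=1/8$, and \cite{Su} permits $\eLP=\delta/4$ for large $T$. Play lasts at most $T/2$ rounds, so the tolerance is always at least $a=\eLP T/(2\log^2T)$. The regret equals the total amount left of resources $2$ and $3$. If this total ever falls to $a/2$, both arms have been sampled $\Omega(T)$ times, and the estimated LP has value at most $a$ from then on. The solver may then keep returning the unit vector of the arm whose resource is scarcer. With such a solver the regret is at least $a/4-1=\Omega(T/\log^2T)$.
\end{remark}

\section{Conclusion}
Both regret bounds for quantum BwK follow from short potential arguments. In the problem-dependent case, the gap that makes the optimal basis identifiable also makes the budgets controllable, so one exploration phase serves both purposes. We do not know whether the factors $\sqrt d$ and $b^{-2}$ in Theorem~\ref{thm:dep} are necessary.

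\appendix

\section{Proof for Problem-Independent Quantum BwK}\label{app:indep}

We may assume $\OPT>0$ and $mK\le B$, since otherwise Theorem~\ref{thm:indep} is trivial. Put $\Gamma=\sqrt{mKB}$. Then $1\le mK\le\Gamma\le B$ and $\eta\le\Gamma/B$.

Consider the event that all completed reward estimates are accurate and that $|\hat C_{j,i}^{1/2}-C_{j,i}^{1/2}|\le\sqrt{K/n}$ for all $i,j$ and all sample sizes $n\le T$. It fails with probability at most $T\cdot T^{-2}+2mdTe^{-K}=\cO(1/T)$, which costs $\cO(1)$ regret. We work on this event. It gives $r^U\ge r$. By \eqref{eq:lcb} and the difference of squares, it also gives, after $n$ pulls of arm $i$,
\begin{equation}\label{eq:width}
0\le C_{j,i}-C^L_{j,i}\le4\sqrt{KC_{j,i}/n}.
\end{equation}
Let $U$ and $L_j$ be the sums of $r^U_{i_t}$ and $C^L_{j,i_t}$ over the counted pulls of Phase II, each bound taken just before its pull.

\paragraph{The total weight}
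Suppose arm $i$ is chosen, with the maximal ratio $\rho=r_i^U/(w^\top C^L_{\cdot,i})$. Then
\[
\OPT\le T(r^U)^\top x^*\le\rho\,T\,w^\top C^Lx^*\le\rho B\|w\|_1 .
\]
Since $(1+\eta)^a\le1+\eta a$ on $[0,1]$, the update increases $\|w\|_1$ by at most $\eta r_i^U/\rho\le\|w\|_1\,\eta Br^U_i/\OPT$. At the end, therefore, $(1+\eta)^{L_j}=w_j\le d\exp(\eta BU/\OPT)$ for every $j$. Taking logarithms and using $\ln(1+\eta)\ge\eta(1-\eta)$ and $\ln d\le\eta^2B$, we obtain
\begin{equation}\label{eq:potential}
U/\OPT\ge(1-\eta)L_j/B-\eta .
\end{equation}

\paragraph{The exhausted resource}
When play ends, the counted pulls have consumed an amount $S\in[B-1,B]$ of some resource $j$. Suppose arm $i$ has $n_i$ counted pulls, which consumed $S_i$ of this resource. Put $M_i=n_iC_{j,i}$ and $M=\sum_iM_i$. We have $|\sqrt{S_i}-\sqrt{M_i}|\le\sqrt K$ for each $i$, so the triangle inequality in $\mathbb{R}^m$ gives $|\sqrt S-\sqrt M|\le\sqrt{mK}$. Hence $|M-B|\le4\Gamma$. Phase I has at most $mq=\cO(\Gamma)$ pulls, so \eqref{eq:width} and Cauchy--Schwarz give
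\[
L_j\ge M-mq-\sum_{i=1}^m\sum_{n=1}^{n_i}4\sqrt{KC_{j,i}/n}\ge M-mq-8\sqrt{mKM}\ge B-\cO(\Gamma).
\]
By \eqref{eq:potential}, $U\ge\OPT\,(1-\cO(\Gamma/B))$.

\paragraph{The rewards}
During batch $h\ge1$ of arm $i$ we have $r_i^U-r_i\le2^{2-h}$, so the whole batch overstates its reward by at most $4q$. Each arm has $\cO(\log T)$ batches. Therefore
\[
\sum_{t\le\tau}r_{i_t}\ge U-\cO(mq\log T)\ge\OPT-\cO\big(\OPT\sqrt{mK/B}+m\log^2T\big),
\]
which proves Theorem~\ref{thm:indep}.\qed

\section{Proofs for Problem-Dependent Quantum BwK}\label{app:dep}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
Since $\bar n\le B\le T$, the stages with $g>\delta/6$ overdraw no budget. They contain at most $T$ estimator calls and $(m+d+1)T$ solver calls, so all these calls are correct with probability at least $1-2/T$. Assume that they are.

Fix one of the LPs solved in a stage. Its true and estimated objectives have the same constant term, and their coefficients lie in $[-2,2]$ and differ by at most $2\epsilon$. If $x$ is feasible for either version, then $\|x\|_1\le1$. So $x'=bx/(b+\epsilon)$ is feasible for the other version, and $\|x-x'\|_1\le\epsilon/b$. The two optimal values thus differ by at most $2\epsilon+2\epsilon/b\le g/4$. After adding the solver's error, each computed value is within $g/2$ of the truth, and
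\[
|(\hat V-\hat V_\ell)-\Delta_\ell|\le g\qquad\text{for every index }\ell .
\]
Every accepted index therefore has $\Delta_\ell\ge g$ and is basic. If $d$ indices are accepted, they are all the basic ones, so $\cI=\cI^*$, $\cJ=\cJ^*$ and $g\le\delta$. Conversely, all basic indices are accepted when $g\le\delta/3$. The first such $g$ exceeds $\delta/6$, because $\delta\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:box}}
If $Ah=0$, then $x^*\pm\lambda h\in P$ for small $\lambda>0$, and uniqueness of the optimum forces $h=0$. So the square matrix $A$ is invertible.

Let $u\in Q$ and $x=A^{-1}u$. The non-basic slacks of $x$ are nonnegative, since they equal $0$ or $b-u_j$. By \eqref{eq:dual},
\[
r^\top x=\sum_{j\in\cJ^*}y_ju_j\ge(1-g/2)V\ge V-g/2 .
\]
The definition \eqref{eq:gap} now gives the following dichotomy: either some basic slack of $x$ is negative, or $x\in P$ and every basic slack is at least $\delta-g/2\ge g/2$. The smallest basic slack is a continuous function of $u$ on the connected set $Q$. It avoids $[0,g/2)$, and it is positive at $u=b\one$, where $x=x^*$. It is therefore at least $g/2$ on all of $Q$, which proves (a).

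For (b), scale $h\ne0$ so that $\|Ah\|_\infty=bg/2$. Then $Ah$ is a difference of two points of $Q$. By (a), $h$ is a difference of two points of $P$, so $\|h\|_1\le2$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}
Put $H=B-n_0-2R-1$. If $H\le0$ the claim is trivial, because $\OPT\le B/b$. Otherwise $1\le N\le4T/3$, because $\beta\ge3b/4$. We analyze all $N$ steps with the stopping rule switched off, and account for it at the end.

\paragraph{The drift}
Since $\epsilon=bg/16$, the box in Lemma~\ref{lem:box} is $Q=[\beta-4\epsilon,\beta+4\epsilon]^{\cJ^*}$. For every $h$ we have
\[
\|Ah\|_\infty\ge4\epsilon\|h\|_1\qquad\text{and}\qquad\|(A-\hat A)h\|_\infty\le\epsilon\|h\|_1,
\]
so $\hat A$ is invertible. In any step, let $u=\beta\one-2\epsilon s\in Q$ and $x=\hat A^{-1}u$. Then
\[
4\epsilon\|x-A^{-1}u\|_1\le\|Ax-u\|_\infty=\|(A-\hat A)x\|_\infty\le\epsilon\|x\|_1 .
\]
As $\|A^{-1}u\|_1\le1$, this gives $\|x\|_1\le4/3$, and then $\|Ax-u\|_\infty\le4\epsilon/3$. Hence $Ax\in Q$. By Lemma~\ref{lem:box}(a), $x\in P$, so the algorithm does not halt early. The same lemma gives $C_{j,\cdot}x\le b-g/2\le\beta-4\epsilon$ for $j\in\cJ'$. Setting $s_j=1$ for $j\in\cJ'$, we obtain
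\begin{equation}\label{eq:drift}
s_j(C_{j,\cdot}x-\beta)\le-2\epsilon/3\qquad\text{for every resource }j .
\end{equation}

\paragraph{The deviation}
Let $W_j=s_jD_j$, which is $|D_j|$ for $j\in\cJ^*$ and $D_j$ for $j\in\cJ'$. Condition on the past, and let $X=s_j(c_j-\beta)$ for the next step. This variable lies in an interval of length $1$ inside $[-1,1]$. By \eqref{eq:drift} and Lemma~\ref{lem:hoef}(a), its conditional law satisfies $\E e^{\epsilon X}\le1$.

The next value $W_j'$ equals $W_j+X$, unless $j\in\cJ^*$ and $W_j+X\in[-1,0)$, in which case it equals $|W_j+X|$. Since $e^\epsilon-e^{-\epsilon}\le1$, in both cases
\[
e^{\epsilon W_j'}\le e^{\epsilon W_j}e^{\epsilon X}+1 .
\]
After $N$ steps, therefore, $\E e^{\epsilon W_j}\le N+1\le2T$. Let $G$ be the event that $W_j\le R$ for all $j$ at the end. Markov's inequality gives $\Pr(G)\ge1-2dTe^{-\epsilon R}=1-1/T$.

\paragraph{The reward}
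Let $S=\beta N\one+D\ge0$ be the total consumption of Phase II. On $G$,
\[
S_j\le\beta N+R\le B-n_0\quad\text{for all }j,\qquad S_j\ge\beta N-R\ge H\quad\text{for }j\in\cJ^* .
\]
Phase I consumed at most $n_0$ of each resource. So on $G$ no budget is overdrawn, including time, and every pull is counted.

Let $Y\le2T$ be the sum of $r_i$ over the pulls of Phase II. Only arms in $\cI^*$ are pulled, so \eqref{eq:dual} gives
\[
\E Y=y^\top\E S\ge\Big(1-\frac1T\Big)\frac{VH}{b}\ge\OPT-\frac{n_0+2R+1}{b}-1 .
\]
With the stopping rule restored, the expected reward is at least $\E[Y\mathbf{1}_G]\ge\E Y-2$.\qed

\end{document}
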